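# Active LQG online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Quadratic Gaussian (LQG) formulation of online learning is studied when the parameter vector drifts and the learning machine chooses its own input examples. A closed-form lower bound is proved for the average cost of every adaptive strategy. It holds in every dimension, at every noise level, and for arbitrary drift and input covariances. For complex data the bound is always attained. The optimal inputs are sinusoids whose frequencies are equilibrium positions of unequal electric charges on a circle, and the optimal learner is preconditioned stochastic gradient descent followed by exponential smoothing. For real data the bound is attained under a multiplicity condition, and in general up to a relative error that vanishes as the effective dimension grows. The steady-state error of the Kalman filter with independent inputs is also obtained in closed form, in the limit of large effective dimension. Together, these results determine how much is gained by choosing the examples.

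## 1. Introduction

### 1.1 Optimal control as a foundation for online learning

Gnecco, Bemporad, Gori, and Sanguineti [9] proposed deriving online learning algorithms as exact solutions of optimal control problems. For linear regression with a quadratic penalty on the updates, they showed that the optimal machine smooths the Kalman-filter estimate. Their solution involves an Average Riccati Equation (ARE), which gives the smoothing gain, and a Stochastic Riccati Equation (SRE), which gives the estimation error.

Among the directions left open in [9, Section 8] are a time-varying parameter and *active* online learning, in which the machine influences its inputs. When the two are combined, the error no longer vanishes, and its long-run value depends on the inputs. The machine must then control the Riccati equation itself. This is a nonconvex problem over an infinite horizon, with a matrix as its state.

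Our contributions are the following:

- we solve this problem in closed form for complex data, and for real data with the qualification in Proposition 4;
- we show that stochastic gradient descent (SGD) is an exactly optimal estimator for it;
- we evaluate the steady state of the SRE, and hence the advantage of active over passive learning.

### 1.2 The adopted learning model

The parameter performs a Gaussian random walk, and one noisy label is observed per stage. The machine is judged by its prediction error on test inputs with covariance $Q$, plus the update penalty of [9]. It may generate its training inputs in any causal way, provided that their long-run second-moment matrix does not exceed $Q$. Sampling from the test distribution is thus one admissible strategy, and an active machine has the same input energy as a passive one.

### 1.3 Relationships with earlier work

*Control of measurements.* The reduction of measurement selection to the control of a Riccati equation is due to Meier, Peschon, and Dressler [13]. In continuous time, fast switching makes a convex relaxation tight [11]. In discrete time, periodic schedules approach the optimum [19], and the scalar problem with costly observations has been solved [8]. Recent methods for online input design rely on numerical optimization [7]. We know of no earlier closed-form optimum for a general vector random walk observed through one scalar measurement per stage.

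*Tracking.* The optimal error to first order in a small drift, and the corresponding matrix gain, are classical [4]. That approximation does not distinguish active from passive inputs. Implicit spectral equations for large random Riccati recursions were derived by Vakili and Hassibi [18]. We use Stieltjes transforms as they do, and obtain an explicit error for noncommuting covariances with no bound on their condition numbers.

*Special input sequences.* When only single coordinates may be observed, the noiseless problem is a periodic scheduling problem. Its square-root lower bound is generally not attained [3]. Periodic orthogonal excitation is used in adaptive filtering [2], and modulation by signs or roots of unity appears in feedback coding [10, 14]. These devices correspond to the two-dimensional and equal-charge cases of our construction. The electrostatic argument is in the tradition of Stieltjes [16, Section 6.7], and the equal-charge version of our cotangent matrix appears in [6].

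### 1.4 Organization of the paper

Section 2 summarizes the results. Section 3 formulates the problem and Section 4 solves it. Section 5 compares the solution with passive learning. Sections 6 and 7 treat infinitely many features and other extensions. Section 8 is a discussion. The proofs are in the Appendix.

## 2. Overview of the main results

Let $W$ be the drift covariance and $\sigma^2$ the noise variance. Let $a_1\ge\dots\ge a_d>0$ be the square roots of the eigenvalues of $QW$, and set

$$
\Lambda:=\sum_{j=1}^d a_j,\qquad 
\mathcal E^\circ:=\Lambda\sqrt{\sigma^2+\frac{\Lambda^2}{4}}+\frac12\operatorname{Tr}\{QW\}. \tag{1}
$$

We call $\Lambda/a_1$ the *effective dimension*.

- *No machine has average prediction error below $\mathcal E^\circ$* (Proposition 2). The update penalty adds an explicit constant to the optimal cost.
- *The bound is attained.* Place charges $a_1,\dots,a_d$ in equilibrium on the unit circle, and excite the $j$-th principal direction at the frequency given by the position of the $j$-th charge (Propositions 3 and 4).
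- *The SRE has an explicit steady-state error* when the effective dimension is large (Proposition 6).
- *With infinitely many features, finite average error is possible if and only if $\Lambda<\infty$* (Proposition 7).

Table 1 compares the errors, with $z_*:=\Lambda/4+\sqrt{\sigma^2+\Lambda^2/16}$.

| Inputs and estimator | Average prediction error | Limit as $\sigma\to0$ |
|---|---|---|
| Optimal inputs, SGD or Kalman filter | $\Lambda\sqrt{\sigma^2+\Lambda^2/4}$ | $\Lambda^2/2$ |
| Independent Gaussian inputs, Kalman filter | $z_*^2e^{\Lambda/(2z_*)}-\sigma^2$ | $e\Lambda^2/4$ |
| Independent Gaussian inputs, SGD (upper bound) | $\Lambda\sqrt{\sigma^2+\Lambda^2/4}+\Lambda^2/2$ | $\Lambda^2$ |

Table 1: Errors in the limit of large effective dimension.

## 3. Active learning of a drifting parameter

### 3.1 Problem formulation

The data are either all real or all complex. A prime denotes the conjugate transpose, $|\cdot|$ the Euclidean norm, and $\preceq$ the positive-semidefinite order. Gaussian variables are centered, and circularly symmetric in the complex case.

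**Assumption 1 (Data generation model).** *For $k=0,1,\dots$,*

$$
w_{k+1}=w_k+\omega_k,\qquad y_k=x_k'w_k+\varepsilon_k .
$$

*The variables $w_0,\{\omega_k\},\{\varepsilon_k\}$ are independent and Gaussian, with covariances $\Sigma_w\succeq0$, $W\succ0$, and $\sigma^2>0$, respectively.*

**Assumption 2 (Active learning machine).** *The machine has a random seed $I_{-1}$, independent of the variables in Assumption 1. Its information at stage $k$ is $I_k:=(I_{k-1},x_k,y_k)$. The input $x_k$ is a function of $I_{k-1}$. The estimates obey $\hat w_0=0$ and $\hat w_{k+1}=\hat w_k+u_k$, where the update $u_k$ is a function of $I_k$.*

**Assumption 3 (Input budget).** *For a given test covariance $Q\succ0$,*

$$
\limsup_{N\to\infty}\ \lambda_{\max}\Big(\frac1N\sum_{k=0}^{N-1}\mathbb E\{x_kx_k'\}-Q\Big)\le0 .
$$

**Definition 1 (Average learning functional).** *For $\gamma\ge0$ and $e_k:=\hat w_k-w_k$, let*

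$$
J_\gamma:=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E\{e_k'Qe_k+\gamma|u_{k-1}|^2\}.
$$

**Problem $\mathrm{AOL}_\gamma$ (Active Online Learning).** *Under Assumptions 1–3, minimize $J_\gamma$ jointly over the rules that generate the inputs and the updates.*

### 3.2 Separation and balanced coordinates

Since $x_k$ is determined by $I_{k-1}$, the model is conditionally Gaussian and the Kalman recursions apply [12, Chapter 13]. Let $\hat w_k^\dagger:=\mathbb E\{w_k\mid I_k\}$ and $P_k:=\operatorname{Cov}(w_k\mid I_{k-1})$. Then $\hat w_{-1}^\dagger=0$, $P_0=\Sigma_w$, and

$$
\hat w_k^\dagger=\hat w_{k-1}^\dagger+\frac{P_kx_k}{D_k}\,(y_k-x_k'\hat w_{k-1}^\dagger),\qquad
P_{k+1}=P_k-v_kv_k'+W, \tag{2}
$$

where

$$
D_k:=\sigma^2+x_k'P_kx_k,\qquad v_k:=P_kx_k/\sqrt{D_k}.
$$

As in [9], let $K:=\frac12\big(Q+(Q^2+4\gamma Q)^{1/2}\big)$. This matrix solves the stationary ARE $K(K+\gamma I)^{-1}K=Q$. Set

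$$
L:=-(K+\gamma I)^{-1}K,\qquad V:=K-Q\succeq0 .
$$

The next statement is the usual separation principle [9, 13], in the form that we need.

**Proposition 1 (Separation of inputs and updates).** *Let Assumptions 1 and 2 hold, and let the estimates have finite second moments. Put $s_k:=u_k-L(\hat w_k-\hat w_k^\dagger)$. Then*

$$
\begin{aligned}
\sum_{k=1}^N\mathbb E\{e_k'Qe_k+\gamma|u_{k-1}|^2\}
={}&\sum_{k=1}^N\mathbb E\operatorname{Tr}\{QP_k\}+N\operatorname{Tr}\{VW\}\\
&+\sum_{k=0}^{N-1}\mathbb E\{s_k'(K+\gamma I)s_k\}+\mathbb E\{e_0'Ve_0-e_N'Ve_N\}.
\end{aligned}\tag{3}
$$

It remains to minimize the average of $\operatorname{Tr}\{QP_k\}$. Let $A:=\operatorname{diag}(a_1,\dots,a_d)$, and write $Q^{1/2}WQ^{1/2}=OA^2O'$ with $O$ unitary (orthogonal for real data). The matrix $T:=A^{-1/2}O'Q^{1/2}$ satisfies

$$
TWT'=(T')^{-1}QT^{-1}=A .
$$

In *balanced coordinates*, $w_k$ is replaced by $Tw_k$ and $x_k$ by $(T')^{-1}x_k$. Labels and prediction errors are unchanged, and both $W$ and $Q$ become $A$.

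## 4. Solution of the active learning problem

### 4.1 A lower bound for all machines

**Proposition 2 (Universal lower bound).** *Under Assumptions 1–3, for real or complex data,*

$$
J_\gamma\ \ge\ J_\gamma^\circ:=\mathcal E^\circ+\operatorname{Tr}\{(K-Q)W\}.
$$

Besides active strategies, the bound covers correlated, periodic, and nonstationary exogenous inputs, since these can be included in the seed.

### 4.2 Optimal inputs and optimal updates

We say that distinct angles $\theta_1,\dots,\theta_d\in\mathbb R/2\pi\mathbb Z$ are *in equilibrium* if

$$
\sum_{l\ne j}a_l\cot\frac{\theta_j-\theta_l}{2}=0,\qquad j=1,\dots,d. \tag{4}
$$

This is the balance of tangential forces for charges $a_j$ at the points $e^{i\theta_j}$, under logarithmic repulsion. Consider the inputs

$$
x_k=T'\big(\sqrt{a_j}\,e^{ik\theta_j}\big)_{j=1}^d \tag{5}
$$

and the machine

$$
\begin{aligned}
\tilde w_k&=\tilde w_{k-1}+\eta\,(T'T)^{-1}x_k\,(y_k-x_k'\tilde w_{k-1}),\\
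u_k&=L(\hat w_k-\tilde w_k),
\end{aligned}\tag{6}
$$

where $\tilde w_{-1}:=0$ and $\eta:=\big(\Lambda/2+\sqrt{\sigma^2+\Lambda^2/4}\big)^{-1}$.

**Proposition 3 (Exact solution).** *Let the data be complex.*

*(i) Angles in equilibrium exist.*

*(ii) For any such angles, the inputs (5) satisfy Assumption 3, and the machine (6) has $J_\gamma=J_\gamma^\circ$. Hence (5) and (6) solve Problem $\mathrm{AOL}_\gamma$.*

*(iii) If distinct angles violate (4), then no machine using the inputs (5) is optimal.*

**Remark 1.** In balanced coordinates, the first line of (6) is ordinary SGD with a constant step size, and no covariance is propagated online. The angles are computed once, by maximizing

$$
\sum_{j<l}a_ja_l\log\Big|\sin\frac{\theta_j-\theta_l}{2}\Big|. \tag{7}
$$

For a fixed cyclic order this function is concave. The angles depend on neither $\sigma$ nor $\gamma$.

### 4.3 Real data

**Proposition 4 (Solution for real data).** *Let the data be real.*

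*(i) Suppose that at most two of the distinct values among $a_1,\dots,a_d$ have odd multiplicity. Then $J^\circ_\gamma$ is attained by the machine (6) with real sinusoidal inputs. This holds whenever $d\le2$, and whenever $QW$ is a multiple of the identity.*

*(ii) For arbitrary $Q$ and $W$, with $d\ge2$,*

$$
J_\gamma^\circ\ \le\ \inf J_\gamma\ \le\ J_\gamma^\circ+\frac{3a_2}{\Lambda}\,\mathcal E^\circ .
$$

**Remark 2.** For $d=2$, the optimal inputs in balanced coordinates are $(\sqrt{a_1},(-1)^k\sqrt{a_2})'$. Consecutive inputs are not orthogonal unless $a_1=a_2$. For example, with $a_1=2$, $a_2=1$, and $\sigma\to0$, they give error $7$, whereas alternating between the two coordinates gives $7.5$.

## 5. Comparisons with passive learning

In this section the inputs are independent and identically distributed (i.i.d.), and are expressed in balanced coordinates.

### 5.1 Stochastic gradient descent

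The next bound follows from the standard energy argument of adaptive filtering [15].

**Proposition 5 (SGD with independent inputs).** *Suppose that $\mathbb E\{xx'\}=A$ and $\mathbb E\{|x|^2xx'\}\preceq\kappa A$. Let $p_\kappa:=\kappa/2+\sqrt{\sigma^2+\kappa^2/4}$. Then SGD with step size $1/p_\kappa$ has average prediction error at most $\Lambda p_\kappa$. The same bound therefore holds for the Kalman filter.*

**Remark 3.** If $|x|^2=\Lambda$ almost surely, one can take $\kappa=\Lambda$. The bound becomes $\mathcal E^\circ+(\Lambda^2-\operatorname{Tr}\{A^2\})/2$, which is less than $2\mathcal E^\circ$. So active learning can at most halve the error obtained with such inputs.

The factor two is sharp. Let $x$ be $\sqrt\Lambda$ times the $j$-th coordinate vector with probability $a_j/\Lambda$. In steady state, coordinate $j$ has drifted unobserved for $\Lambda/a_j$ stages on average, so every estimator has error at least $\Lambda^2$. On the other hand, $\mathcal E^\circ/\Lambda^2\to1/2$ as $\sigma/\Lambda$ and $a_1/\Lambda$ tend to $0$.

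### 5.2 The Kalman filter

**Assumption 4 (Independent components).** *One has $x_k=A^{1/2}\xi_k$, where the $\xi_k$ are i.i.d. Their components are independent and centered, with variance $1$ and fourth absolute moment at most $\kappa_0$.*

Gaussian inputs with covariance $Q$ satisfy this assumption with $\kappa_0=3$.

**Proposition 6 (Steady state of the SRE).** *Let Assumptions 1, 2, and 4 hold.*

*(i) The limit $\mathcal E:=\lim_k\mathbb E\operatorname{Tr}\{AP_k\}$ exists and does not depend on $\Sigma_w$. The least value of $J_\gamma$ with these inputs is $\mathcal E+\operatorname{Tr}\{VW\}$.*

*(ii) Along any sequence of problems with $\Lambda,\sigma,\kappa_0$ fixed and $a_1\to0$,*

$$
\mathcal E\ \longrightarrow\ z_*^2\exp\Big(\frac{\Lambda}{2z_*}\Big)-\sigma^2,\qquad z_*=\frac\Lambda4+\sqrt{\sigma^2+\frac{\Lambda^2}{16}} .
$$

Put $h:=\Lambda/(2z_*)\in(0,1)$, so that $\sigma^2=z_*^2(1-h)$. By Propositions 2–4 and 6, the ratio of the passive error to the optimal active error tends to

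$$
\frac{e^h-1+h}{2h\sqrt{1-h+h^2}},
$$

for real as well as complex data. This ratio always exceeds $1$. It tends to $1$ as $\sigma/\Lambda\to\infty$, and to $e/2$ as $\sigma/\Lambda\to0$.

**Remark 4.** Multiply each balanced component of (5) by an independent uniform phase, drawn once. The cost is unchanged. All the inputs now have the same law, and i.i.d. sampling from that law satisfies Assumption 4. The advantage of the active machine therefore comes entirely from the temporal arrangement of its examples.

## 6. Nonlinear models with infinitely many features

Consider a drifting function expanded in features that are orthonormal for the test distribution and diagonalize the drift covariance. Its coefficients $w_{k,j}$ are independent Gaussian random walks started at $0$, with step variances $a_j^2$, where $\sum_ja_j^2<\infty$.

An input is a bounded sequence $(x_{k,j})_{j\ge1}$, and its label is $\sum_j\bar x_{k,j}w_{k,j}+\varepsilon_k$. The budget requires the long-run average of $\mathbb E|x_{k,j}|^2$ to be at most $1$ for each $j$. We take $\gamma=0$.

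**Proposition 7 (Criterion for trackability).** *Finite average prediction error is possible if and only if $\Lambda=\sum_ja_j<\infty$. In that case,*

$$
\frac12\sum_ja_j^2\ \le\ \inf J_0-\Lambda\sqrt{\sigma^2+\Lambda^2/4}\ \le\ \frac{\Lambda^2}{2}.
$$

If the drift eigenvalues decay like $j^{-\beta}$, each drift step has finite variance when $\beta>1$, but tracking is possible only when $\beta>2$. For Fourier features on a torus, uniformly random point evaluations already achieve the upper bound.

## 7. Extensions

*a)* **A scalar input budget.** The proof of Proposition 2 uses Assumption 3 only to bound the long-run average of $\mathbb E|x_k|^2$ by $\Lambda$ in balanced coordinates. Propositions 2–4 therefore hold under this weaker constraint. In particular, they solve the problem with a Euclidean power constraint when $Q$ and $W$ are multiples of the identity.

*b)* **Non-Gaussian disturbances.** With deterministic inputs, the cost of (6) depends only on second moments. In the cases of exact attainment, $J_\gamma^\circ$ is thus also the minimax cost over all independent centered disturbances with the given covariances.

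*c)* **A budget on the training error.** The functional in [9] charges the error on the examples actually presented. This suggests replacing Assumption 3, for some $s>0$, by

$$
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E\,|x_k'(w_k-\hat w_{k-1}^\dagger)|^2\le s\sigma^2 . \tag{8}
$$

This is also the power constraint for transmitting linear functionals of the estimation error over a scalar Gaussian channel with feedback and signal-to-noise ratio $s$, a setting of networked control [17].

**Proposition 8 (Budget on the training error).** *Under Assumptions 1 and 2 and the constraint (8),*

$$
J_\gamma\ge\Big(\frac12+\frac1s\Big)\Lambda^2+\frac12\operatorname{Tr}\{QW\}+\operatorname{Tr}\{VW\}.
$$

*Equality is attained for complex data, and for real data under the condition of Proposition 4 (i).*

## 8. Discussion

The program of [9] can be carried through when the inputs are among the decisions. The optimal smoothing gain is unchanged. The choice of inputs reduces to an electrostatic equilibrium, and on those inputs the steady-state Kalman filter coincides with SGD.

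Two questions remain open. For real data with a general spectrum, we have determined the optimum only within the error stated in Proposition 4 (ii). We have also not solved the problem in which the input budget is a matrix unrelated to the test covariance.

## Appendix: proofs

For a sequence $f_k$ and a horizon $N$, we write

$$
\langle f\rangle:=\frac1N\sum_{k=0}^{N-1}\mathbb E f_k .
$$

Proposition 1 and the smoothing step are treated in the original coordinates. Covariance computations are made in balanced coordinates unless stated otherwise.

### Proof of Proposition 1

Let $\delta_k:=\hat w_k-\hat w_{k-1}^\dagger$ and $\zeta_k:=\hat w_k-\hat w_k^\dagger$, so that $\delta_{k+1}=\zeta_k+u_k$. Since $\hat w_k$ is determined by $I_{k-1}$, every Hermitian matrix $B$ satisfies

$$
\mathbb E\{e_k'Be_k\}=\mathbb E\{\delta_k'B\delta_k\}+\mathbb E\operatorname{Tr}\{BP_k\}. \tag{9}
$$

Completing the square and using the ARE gives

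$$
\delta_{k+1}'K\delta_{k+1}+\gamma|u_k|^2=\zeta_k'V\zeta_k+s_k'(K+\gamma I)s_k .
$$

Given $I_{k-1}$, the difference $\delta_k-\zeta_k$ has mean $0$ and covariance $v_kv_k'$. Hence

$$
\mathbb E\{\zeta_k'V\zeta_k\}=\mathbb E\{\delta_k'V\delta_k\}+\mathbb E\operatorname{Tr}\{V(P_k+W-P_{k+1})\}.
$$

Substitute $K=Q+V$, sum over $k=0,\dots,N-1$, and apply (9) with $B=Q$ and $B=V$. This gives (3). ∎

### Proof of Proposition 2

Define

$$
q_k:=x_k'P_kx_k,\qquad r_k:=|x_k|^2,\qquad t_k:=|v_k|^2,\qquad b_k:=v_k'P_kv_k-\tfrac12t_k^2 .
$$

By (2), $P_{k+1}-A=P_k-v_kv_k'$. Taking the trace of each side, and then the trace of its square, we get

$$
\begin{aligned}
\operatorname{Tr}P_{k+1}-\operatorname{Tr}P_k&=\Lambda-t_k,\\
\operatorname{Tr}P_{k+1}^2-\operatorname{Tr}P_k^2&=2\operatorname{Tr}\{AP_{k+1}\}-\operatorname{Tr}A^2-2b_k .
\end{aligned}\tag{10}
$$

These quantities are integrable, because $0\preceq P_k\preceq P_0+kA$. Averaging yields

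$$
\langle t\rangle=\Lambda+\frac{\operatorname{Tr}P_0-\mathbb E\operatorname{Tr}P_N}{N},\qquad
\langle\operatorname{Tr}\{AP_{k+1}\}\rangle\ge\frac{\operatorname{Tr}A^2}{2}+\langle b\rangle-\frac{\operatorname{Tr}P_0^2}{2N}. \tag{11}
$$

We next bound $b_k$, dropping the index. If $q=0$, then $t=b=0$, and the quotients $t^2/q$ and $t^3/r$ below are read as $0$. Otherwise, note that $x'P^2x=tD$ and $x'P^3x=D\,v'Pv$. Two applications of the Cauchy–Schwarz inequality give

$$
q^2\le r\,tD,\qquad (tD)^2\le q\,D\,v'Pv. \tag{12}
$$

Since $D=\sigma^2+q$, it follows that

$$
b\ \ge\ \frac{t^2}{2}+\frac{\sigma^2t^2}{q}
=t^2\sqrt{\frac14+\frac{\sigma^2D}{q^2}}
\ \ge\ \sqrt{\frac{t^4}{4}+\frac{\sigma^2t^3}{r}} . \tag{13}
$$

Apply Jensen's inequality to the Euclidean norm in the plane. Then use $\langle t^2\rangle\ge\langle t\rangle^2$ and Hölder's inequality $\langle t\rangle\le\langle t^{3/2}r^{-1/2}\rangle^{2/3}\langle r\rangle^{1/3}$. The result is

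$$
\langle b\rangle^2\ \ge\ \frac{\langle t^2\rangle^2}{4}+\sigma^2\langle t^{3/2}r^{-1/2}\rangle^2\ \ge\ \frac{\langle t\rangle^4}{4}+\frac{\sigma^2\langle t\rangle^3}{\langle r\rangle}. \tag{14}
$$

We may assume that $J_\gamma<\infty$. Then $\sum_{k\le N}\mathbb E|e_k|^2=O(N)$, so $\mathbb E|e_N|^2$ is bounded along some sequence $N\to\infty$. By (9), so is $\mathbb E\operatorname{Tr}P_N$. Along this sequence $\langle t\rangle\to\Lambda$, while Assumption 3 gives $\limsup\langle r\rangle\le\Lambda$.

By (11) and (14), $\liminf\langle\operatorname{Tr}\{AP_{k+1}\}\rangle\ge\mathcal E^\circ$ along this sequence. The boundary term in (3) is bounded along it as well. Therefore $J_\gamma\ge J_\gamma^\circ$. ∎

### Proof of Proposition 3

(i) The exponential of (7) is continuous on the torus and vanishes exactly when two angles coincide. It therefore has a maximizer with distinct angles. The derivative of (7) with respect to $\theta_j$ is $a_j/2$ times the left-hand side of (4).

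(ii) Let

$$
\alpha:=(\sqrt{a_j})_{j=1}^d,\qquad U:=\operatorname{diag}(e^{i\theta_j}),\qquad c:=\sqrt{\sigma^2+\Lambda^2/4},\qquad p:=c+\Lambda/2 .
$$

Then $\eta=1/p$ and $p^2=\sigma^2+\Lambda p$. The balanced inputs are $x_k=U^k\alpha$. Because the angles are distinct, the time average of $x_kx_k'$ tends to $A$, which verifies Assumption 3.

*The error recursion.* Let $X_k$ be the covariance of $\tilde w_{k-1}-w_k$. Put $Y_k:=U^{-k}X_kU^k$ and $F:=I-\eta\alpha\alpha'$. By (6),

$$
Y_{k+1}=U'\big(FY_kF+\eta^2\sigma^2\alpha\alpha'+A\big)U . \tag{15}
$$

Since $0<\eta\Lambda<1$, one has $|F\xi|\le|\xi|$, with equality only if $\alpha'\xi=0$. An eigenvector of $U'F$ with eigenvalue of modulus $1$ would thus be orthogonal to $\alpha$, and would be an eigenvector of $U$. This is impossible, since the eigenvectors of $U$ are multiples of coordinate vectors and every $a_j$ is positive.

Hence $U'F$ has spectral radius less than $1$. The recursion (15) has a unique fixed point, and $Y_k$ converges to it from every initial condition.

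*The fixed point.* Define a Hermitian matrix $H$ by

$$
H_{jj}:=0,\qquad H_{jl}:=\frac i2\sqrt{a_ja_l}\,\cot\frac{\theta_j-\theta_l}{2}\quad(j\ne l),
$$

and let

$$
\Pi:=cI+H+\tfrac12\alpha\alpha' .
$$

Condition (4) says that $H\alpha=0$. Thus $\Pi\alpha=p\alpha$, and

$$
F\Pi F+\eta^2\sigma^2\alpha\alpha'
=\Pi+\big(-2\eta p+\eta^2(\Lambda p+\sigma^2)\big)\alpha\alpha'
=\Pi-\alpha\alpha' .
$$

Moreover,

$$
\Pi-\alpha\alpha'+A=U\Pi U'. \tag{16}
$$

Indeed, both sides have diagonal entries $c+a_j/2$. Off the diagonal, (16) is the identity

$$
i\cot\varphi-1=e^{2i\varphi}(i\cot\varphi+1),\qquad \varphi=(\theta_j-\theta_l)/2 .
$$

So $\Pi$ is the fixed point. Since $A$ commutes with $U$,

$$
\operatorname{Tr}\{AX_k\}\longrightarrow\operatorname{Tr}\{A\Pi\}=c\Lambda+\tfrac12\operatorname{Tr}A^2=\mathcal E^\circ .
$$

*The cost.* On the same inputs, the Kalman covariance satisfies $P_k\preceq X_k$. By (3) and Proposition 2, the updates $u_k=L(\hat w_k-\hat w_k^\dagger)$ therefore have cost $J_\gamma^\circ$.

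It remains to replace $\hat w^\dagger$ by $\tilde w$. Since $P_k$ is bounded, (11) and (14) apply along all horizons, and the time average of $\operatorname{Tr}\{AP_k\}$ tends to $\mathcal E^\circ$. Consequently the time average of

$$
\mathbb E\{(\tilde w_{k-1}-\hat w_{k-1}^\dagger)'A(\tilde w_{k-1}-\hat w_{k-1}^\dagger)\}=\operatorname{Tr}\{A(X_k-P_k)\}
$$

tends to $0$. The smoothing step is a linear filter with summable impulse response, because $\|I+L\|<1$. The replacement thus changes $\hat w_k$ and $u_k$ by sequences whose time-averaged mean square tends to $0$. By the triangle inequality, $J_\gamma$ is unchanged.

(iii) In the rotating frame, (2) is a time-invariant Riccati recursion. It is observable, because the angles are distinct and $\alpha$ has no zero entry, and its drift covariance is positive-definite. Such a recursion converges to a fixed point [1, Chapter 4]. This fixed point $P$ satisfies

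$$
P-vv'+A=UPU',\qquad v=P\alpha/\sqrt D .
$$

By (10), $t=\Lambda$ and $b=\operatorname{Tr}\{AP\}-\frac12\operatorname{Tr}A^2$. Also $r=\Lambda$.

If some machine is optimal with these inputs, then (3), along horizons where $\mathbb E|e_N|^2$ is bounded, gives $\operatorname{Tr}\{AP\}\le\mathcal E^\circ$. Equality must then hold in (13), and hence in the first inequality of (12). So $P\alpha$ is a positive multiple of $\alpha$, and $v=\alpha$. The fixed-point equation now gives

$$
P_{jl}=\frac{\sqrt{a_ja_l}}{1-e^{i(\theta_j-\theta_l)}}=\frac12\sqrt{a_ja_l}+H_{jl}\qquad(j\ne l).
$$

The vanishing of the imaginary part of $P\alpha$ is precisely (4). ∎

### Proof of Proposition 4

(i) Choose an involution $j\mapsto\bar j$ of the indices, with $a_{\bar j}=a_j$ and at most two fixed points. Assign distinct angles from $\{0,\pi\}$ to the fixed points, and maximize (7) subject to $\theta_{\bar j}=-\theta_j$. As before, a maximizer has distinct angles.

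Let $f_j$ be the left-hand side of (4). Symmetry gives $f_{\bar j}=-f_j$ for every $j$. Stationarity gives $f_j-f_{\bar j}=0$ for every pair. Hence (4) holds.

On each pair of coordinates apply the unitary map

$$
(\xi_j,\xi_{\bar j})\longmapsto\Big(\frac{\xi_j+\xi_{\bar j}}{\sqrt2},\ \frac{\xi_j-\xi_{\bar j}}{i\sqrt2}\Big).
$$

It commutes with $A$. It turns $U^k\alpha$ into a real vector, with entries $\sqrt{2a_j}\,(\cos k\theta_j,\sin k\theta_j)$ on each pair and $\sqrt{a_j}\cos k\theta_j$ at each fixed point. The covariance recursion for these real inputs is unitarily equivalent to (15). The proof of Proposition 3 (ii) therefore applies.

(ii) Rescale the balanced coordinates so that $Q=I$ and $W=\operatorname{diag}(a_j^2)$. Define $a^+$ by replacing $a_{2j+1}$ with $a_{2j}$ whenever $3\le2j+1\le d$. Then $a^+$ satisfies the condition in (i), and

$$
\sum_ja_j^+\le\Lambda+a_2,\qquad \sum_j(a_j^+)^2\le\sum_ja_j^2+a_2^2 .
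$$

Use the real inputs that are optimal for the same $Q$ and the drift covariance $\operatorname{diag}((a_j^+)^2)\succeq W$. For fixed inputs, the Kalman covariance is monotone in the drift covariance.

Put $\rho:=a_2/\Lambda\le1/2$. Since $\Lambda^2/2\le c\Lambda$, the average error of the Kalman filter for the true drift is at most

$$
(1+\rho)^2c\Lambda+\tfrac12\operatorname{Tr}A^2+\rho^2c\Lambda\ \le\ (1+3\rho)\,\mathcal E^\circ .
$$

Apply (3) with $s_k=0$. ∎

### Proof of Proposition 5

Let $\tilde e_k:=\tilde w_{k-1}-w_k$ and $\eta=1/p_\kappa$. Then

$$
\tilde e_{k+1}=(I-\eta x_kx_k')\tilde e_k+\eta x_k\varepsilon_k-\omega_k .
$$

By independence,

$$
\mathbb E|\tilde e_{k+1}|^2\le\mathbb E|\tilde e_k|^2-(2\eta-\eta^2\kappa)\,\mathbb E\{\tilde e_k'A\tilde e_k\}+(1+\eta^2\sigma^2)\Lambda .
$$

Summing over $k$ bounds the average prediction error by $\Lambda(p_\kappa^2+\sigma^2)/(2p_\kappa-\kappa)$. This equals $\Lambda p_\kappa$, since $p_\kappa^2=\kappa p_\kappa+\sigma^2$. ∎

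### Proof of Proposition 6

Expanding in the independent components shows that $\mathbb E\{|x|^2xx'\}\preceq\kappa A$ with $\kappa:=\Lambda+\kappa_0a_1$. It also shows that, for every fixed Hermitian $B$,

$$
\operatorname{Var}(x'Bx)\le(\kappa_0+1)\operatorname{Tr}\{ABAB\}\le(\kappa_0+1)\,a_1\Lambda\|B\|^2. \tag{17}
$$

*Step 1: the steady state.* One step of the SRE can be written as

$$
P\longmapsto A+\min_g\big[(I-gx')P(I-gx')'+\sigma^2gg'\big]. \tag{18}
$$

The minimum is taken in the order $\preceq$ and is attained at $g=Px/D$. This map is therefore monotone and concave, and so is the composition $\Psi_k$ of the first $k$ steps.

Extend the i.i.d. inputs to negative times. The solution at time $0$ started from $0$ at time $-k$ has the law of $\Psi_k(0)$, and it increases with $k$. By Proposition 5 and monotone convergence, it tends to a random matrix $P$ with

$$
\mathcal E:=\mathbb E\operatorname{Tr}\{AP\}\le\Lambda p_\kappa .
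$$

By continuity, the law of $P$ is invariant under the SRE.

For a general initial condition, choose $\beta\ge1$ with $P_0\preceq\beta A$. Monotonicity and concavity give

$$
\Psi_k(0)\preceq\Psi_k(P_0)\preceq\Psi_k(0)+\beta\big(\Psi_k(A)-\Psi_k(0)\big).
$$

Since $\Psi_k(A)$ has the law of $\Psi_{k+1}(0)$, the limiting error is again $\mathcal E$. The value of the least cost follows from (3). For the upper bound take $s_k=0$. For the lower bound use horizons along which $\mathbb E|e_N|^2$ is bounded. This proves (i).

From now on, $P_0=0$. Then (11) and (13) give

$$
\langle t\rangle\le\Lambda,\qquad \langle t^2\rangle\le2\langle b\rangle\le2\mathcal E. \tag{19}
$$

*Step 2: a second-moment bound.* From (12), $D-2\sigma^2\le q^2/D\le rt$. Hence

$$
x_k'P_k^2x_k=t_kD_k\le2\sigma^2t_k+r_kt_k^2 .
$$

For fixed $B\succeq0$, the Cauchy–Schwarz inequality and the bound $\mathbb E\{|x|^2x'Bx\}\le\kappa\operatorname{Tr}\{AB\}$ imply

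$$
\operatorname{Tr}\{AB\}\le(\Lambda+\kappa)\,\mathbb E\,\frac{x'Bx}{\Lambda+|x|^2}.
$$

Apply this conditionally with $B=P_k^2$, average over $k$, and use (19). Fatou's lemma then yields

$$
\mathbb E\operatorname{Tr}\{AP^2\}\le2(\Lambda+\kappa)(\sigma^2+\mathcal E). \tag{20}
$$

*Step 3: concentration.* For $z>0$, set

$$
R_k:=(zI+P_k)^{-1},\qquad R_k^+:=(zI+P_k-v_kv_k')^{-1},\qquad M_k:=\sigma^2+z\,x_k'P_kR_kx_k,
$$

and let $F_k:=I-P_kx_kx_k'/D_k$. Dropping the index, one has $x'PRPx=D-M$. Therefore

$$
1-v'Rv=\frac MD,\qquad R^+=R+\frac{RPxx'PR}{M}. \tag{21}
$$

Using $RP=I-zR$ and $x'PRF=(M/D)x'-zx'R$, we obtain

$$
F'R^+F=R-\frac{xx'}{D}+\frac{z^2Rxx'R}{M}\ \preceq\ R+\frac{z^2}{\sigma^2}Rxx'R. \tag{22}
$$

For $\tau<k$, let $P_k+\Delta_{\tau,k}$ be the solution obtained when $x_\tau$ is replaced by $0$. By (2) and (18),

$$
\Delta_{k,k+1}=v_kv_k',\qquad 0\preceq\Delta_{\tau,k+1}\preceq F_k\Delta_{\tau,k}F_k'\quad(\tau<k).
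$$

In particular, every $\Delta_{\tau,k}$ has rank at most one. The sum $\Gamma_k:=\sum_{\tau<k}\Delta_{\tau,k}$ satisfies $\Gamma_{k+1}\preceq F_k\Gamma_kF_k'+v_kv_k'$.

The matrix $R_k-(zI+P_k+\Delta_{\tau,k})^{-1}$ is positive-semidefinite and has rank at most one. It is bounded above both by $I/z$ and by $R_k\Delta_{\tau,k}R_k$. Deleting $x_\tau$ thus changes $\operatorname{Tr}\{AR_k\}$ by at most $a_1/z$, and also by at most $\operatorname{Tr}\{AR_k\Delta_{\tau,k}R_k\}$.

The Efron–Stein inequality [5, Theorem 3.1] states that a square-integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_\tau\mathbb E(f-f_\tau)^2$, whenever each $f_\tau$ does not depend on the $\tau$-th variable. It gives

$$
\operatorname{Var}\operatorname{Tr}\{AR_k\}\le\frac{a_1}{z}\,\mathbb EZ_k,\qquad Z_k:=\operatorname{Tr}\{AR_k\Gamma_kR_k\}. \tag{23}
$$

To bound $Z_k$, note that

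$$
R_k^+=(R_{k+1}^{-1}-A)^{-1}\succeq R_{k+1}+R_{k+1}AR_{k+1}.
$$

Together with (22), this yields

$$
\begin{aligned}
\operatorname{Tr}\{\Gamma_{k+1}R_{k+1}\}+Z_{k+1}
&\le\operatorname{Tr}\{\Gamma_{k+1}R_k^+\}\\
&\le\operatorname{Tr}\{\Gamma_kR_k\}+\frac{z^2}{\sigma^2}\,x_k'R_k\Gamma_kR_kx_k+\frac{t_k}{z}.
\end{aligned}
$$

The input $x_k$ is independent of $(R_k,\Gamma_k)$, so the quadratic form on the right has expectation $\mathbb EZ_k$. Summing and using (19), we find

$$
\Big(1-\frac{z^2}{\sigma^2}\Big)\sum_{k=1}^N\mathbb EZ_k\le\frac{N\Lambda}{z}.
$$

Insert this into (23) and let $N\to\infty$. For the stationary matrix $P$, the conclusion is

$$
\operatorname{Var}\operatorname{Tr}\{A(zI+P)^{-1}\}\le\frac{a_1\Lambda}{z^2(1-z^2/\sigma^2)},\qquad 0<z<\sigma. \tag{24}
$$

*Step 4: a determinant balance.* Let $x$ be independent of the stationary matrix $P$, and define $D,v,R,M$ from $(P,x)$ as above. By (21),

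$$
\frac{\det(zI+P-vv')}{\det(zI+P)}=\frac MD .
$$

The matrix $P-vv'+A$ has the same law as $P$. The logarithms of the determinants are integrable, because $\mathbb E\operatorname{Tr}P<\infty$. Hence

$$
\mathbb E\log\frac DM=-\mathbb E\log\det(I-A^{1/2}RA^{1/2}).
$$

For $z>a_1$, it follows that

$$
\mathbb E\operatorname{Tr}\{AR\}\ \le\ \mathbb E\log\frac DM\ \le\ \frac{\mathbb E\operatorname{Tr}\{AR\}}{1-a_1/z}. \tag{25}
$$

*Step 5: the limit.* Let $\nu$ be the random measure on $[0,\infty)$ defined by $\int f\,d\nu=x'f(P)x$. Its mean has mass $\Lambda$ and first moment $\mathcal E$. By (20), the second moment of the mean is bounded along the sequence of problems.

Pass to a subsequence along which $\mathbb E\nu$ converges weakly to a measure $\mu$. Then $\mu$ has mass $\Lambda$, and $\mathcal E\to m:=\int\lambda\,\mu(d\lambda)$.

By (17) and (24), $\int f\,d\nu\to\int f\,d\mu$ in $L^1$ for $f=1$ and for $f(\lambda)=1/(z+\lambda)$ with $0<z<\sigma$. These functions span a dense subspace of $C[0,\infty]$. Indeed, a finite signed measure annihilating them has a Stieltjes transform that vanishes on an interval, and has total mass zero, so it is zero.

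Since $\nu$ has mean mass $\Lambda$, the convergence extends to every $f\in C[0,\infty]$. The second-moment bound extends it to $f(\lambda)=\lambda$. Thus, for every $z>0$, we have in $L^1$

$$
D\to\sigma^2+m,\qquad M\to M(z):=\sigma^2+\int\frac{z\lambda}{z+\lambda}\,\mu(d\lambda).
$$

The logarithm is Lipschitz on $[\sigma^2,\infty)$, so (25) gives

$$
\log\frac{\sigma^2+m}{M(z)}=\int\frac{\mu(d\lambda)}{z+\lambda}=\frac{\sigma^2+\Lambda z-M(z)}{z^2}.
$$

Because $ye^{-y}\le e^{-1}$, this implies

$$
\sigma^2+m\ \le\ z^2\exp\Big(\frac{\sigma^2+\Lambda z}{z^2}-1\Big)\qquad\text{for all }z>0, \tag{26}
$$

with equality whenever $M(z)=z^2$. The function $M(z)$ is continuous and takes values in $[\sigma^2,\sigma^2+m]$, so such a $z$ exists. Hence $\sigma^2+m$ is the minimum of the right-hand side of (26).

The minimizer solves $2z^2-\Lambda z-2\sigma^2=0$, and is therefore $z_*$. The minimum equals $z_*^2e^{\Lambda/(2z_*)}$. This value does not depend on the subsequence, which proves (ii). ∎

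### Proof of Proposition 7

Reveal the entire trajectories of the coefficients with $j>n$, as part of the seed. Their contributions can then be subtracted from the labels. What remains is an $n$-dimensional problem satisfying the scalar budget of Section 7 *a)*. With $\Lambda_n:=\sum_{j\le n}a_j$, the proof of Proposition 2 gives

$$
J_0\ge\Lambda_n\sqrt{\sigma^2+\Lambda_n^2/4}+\frac12\sum_{j\le n}a_j^2 .
$$

Letting $n\to\infty$ proves the lower bound and the necessity of $\Lambda<\infty$.

Conversely, let $\Lambda<\infty$, and take the $x_{k,j}$ to be independent random signs. In balanced coordinates the parameter has components $w_{k,j}/\sqrt{a_j}$, and is square-integrable in $\ell^2$. The inputs satisfy $|x_k|^2=\Lambda$ and $\mathbb E\{x_kx_k'\}=A$. The proof of Proposition 5 applies in $\ell^2$ with $\kappa=\Lambda$, and gives the upper bound. Fourier features evaluated at a uniform random point have the same two properties. ∎

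### Proof of Proposition 8

The constraint (8) reads $\limsup\langle q\rangle\le s\sigma^2$. The first inequality in (13) and the Cauchy–Schwarz inequality give

$$
\langle b\rangle\ge\langle t\rangle^2\Big(\frac12+\frac{\sigma^2}{\langle q\rangle}\Big).
$$

Using this in place of (14) proves the lower bound.

For attainment, multiply the inputs of Proposition 3 or 4 (i) by $\beta>0$. This is equivalent to replacing $\sigma$ by $\sigma/\beta$. Choose $\beta$ so that

$$
c=\sqrt{\sigma^2/\beta^2+\Lambda^2/4}=\Big(\frac12+\frac1s\Big)\Lambda .
$$

The limiting prediction error is $c\Lambda+\frac12\operatorname{Tr}A^2$, and the smoothing step adds $\operatorname{Tr}\{VW\}$. Finally, $P_k\preceq X_k$ gives

$$
\limsup_k\frac{q_k}{\sigma^2}\le\frac{\Lambda(c+\Lambda/2)}{c^2-\Lambda^2/4}=s,
$$

so (8) holds. ∎
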